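# Conditional Infimum and Hidden Convexity on Boxes: Two Thresholds of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chancelier and De Lara have shown that the conditional infimum of a quadratic function, given the squares of its $d$ variables, is convex exactly when the coefficients obey a sign condition. One vector of signs is then optimal for all values of the squares. We study, for quadratic forms, how far this result can be localized to a box $1\le |w_i|\le\gamma$. We call a form $\gamma$-stable if one sign vector is optimal throughout the box. This amounts to having a convex conditional infimum on the box, after adding a differentiable function of the squares. Stability forces the conditional infimum to meet its convex envelope along the diagonal of the box when $\gamma\ge 1+4\sqrt{d-2}$, but not when $\gamma<1+\sqrt{d-2}$. The signs can be computed on much smaller boxes. For large $d$, the linear program defined by the triangle inequalities recovers them as soon as $\gamma$ exceeds a constant times $\log d/\log\log d$, and an example shows that this order is optimal for that program.

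## 1 Introduction

A nonconvex minimization problem can sometimes be made convex by first minimizing out part of the variables. Chancelier and De Lara [5] formalize this operation as the *conditional infimum* of a function $h$ with respect to a mapping $\theta$,
$$\inf[h\mid\theta](x)=\inf\{h(w)\mid \theta(w)=x\}.$$
If this function is convex on a convex set $C$, then minimizing $h(w)$ subject to $\theta(w)\in C$ reduces to a convex problem [5, Corollary 7].

Their main application concerns the square mapping $s(w)=(w_1^2,\dots,w_d^2)$. For a quadratic form $q(w)=w'Aw$, the function $\inf[q\mid s]$ is convex if and only if
$$\exists\,\varepsilon\in\{-1,1\}^d\ \text{ such that }\ \varepsilon_i\varepsilon_jA_{ij}\le0,\quad\forall i\ne j \tag{1}$$
(see [5, Proposition 8], where a linear term is allowed, and the sequel [6]). In that case the signs $\varepsilon$ are optimal whatever the squares. Conditions of this type also underlie the exactness results for conic relaxations in [21, 13].

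The characterization (1) concerns the whole orthant, whereas the reduction only needs convexity on $C$. We therefore ask what remains of it on a box $1\le|w_i|\le\gamma$. We call $A$ *$\gamma$-stable* if one sign vector is optimal throughout this box. We show that this is exactly hidden convexity on the box, up to adding a differentiable function of the squares to $q$. For $d\ge3$, no finite $\gamma$ forces (1). We prove that two weaker conclusions hold beyond finite thresholds, which we locate up to constant factors.

| Conclusion, for all $\gamma$-stable forms | True if | False if |
|---|---|---|
| $\inf[q\mid s]$ equals its convex envelope at $(1,\dots,1)$ (Theorem 8, $d\ge3$) | $\gamma\ge1+4\sqrt{d-2}$ | $\gamma<1+\sqrt{d-2}$ |
| The triangle linear program is exact and returns the signs (Theorem 9, $d$ large) | $\gamma\ge c_2\frac{\log d}{\log\log d}$ | $\gamma\le c_1\frac{\log d}{\log\log d}$ |

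The closest earlier notion is the stability of Bilu and Linial [3] for Max Cut, in which the entries of $A$ are multiplied by independent factors in $[1,\Gamma]$. Makarychev, Makarychev and Vijayaraghavan [17] prove that the semidefinite relaxation with triangle inequalities is then exact for $\Gamma$ of order $\sqrt{\log d}\,\log\log d$. Their argument embeds a metric into $\ell_1$ and absorbs the distortion entry by entry. Applied to the linear program, it leads to the flow-cut gap, which is of order $\log d$ [15, 16, 1].

The conditional infimum only provides the perturbations $A_{ij}a_ia_j$, which have $d$ parameters. This is a much weaker hypothesis: a matrix can be $d^{1/3}$-stable in our sense while its Bilu–Linial factor tends to $1$ (§2.3). Errors can no longer be absorbed entrywise, so we have to represent a metric *exactly* by vertex-weighted cuts. To our knowledge, neither threshold has been studied before.

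We use the random partitions of Calinescu, Karloff and Rabani [4], with the local growth analysis of [9] as sharpened by Mendel and Naor [18]. The idea of turning random partitions into Lipschitz partitions of unity comes from Lee and Naor [14], where the order $\log d/\log\log d$ arises for Lipschitz extension. Our second lower bound adapts the expander example of Leighton and Rao [15].

In Sect. 2, we define stability, relate it to hidden convexity and to a cut condition, and give examples. In Sect. 3, we derive two inequalities from the cut condition. In Sect. 4, we deduce the two thresholds. Sect. 5 discusses what is left open.

## 2 Conditional infimum of a quadratic form on a box

We define stability in §2.1, characterize it in §2.2, and construct three families of stable matrices in §2.3.

Throughout, $d\ge3$ and $I=\{1,\dots,d\}$. We write $\mathbf 1$ for the vector of ones, $1_S$ for the indicator vector of $S\subset I$, and $u\cdot v$ for the componentwise product. For matrices, $\langle J,K\rangle=\sum_{i,j}J_{ij}K_{ij}$. We set $\xi^\pm=\max\{\pm\xi,0\}$.

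### 2.1 Definition of stability

Let $A$ be a symmetric $d\times d$ matrix, $q(w)=w'Aw$ and $f=\inf[q\mid s]$. Then $f=+\infty$ outside $\mathbb R_+^d$, and
$$f(x)=\min_{\varepsilon\in\{-1,1\}^d}f_\varepsilon(x),\qquad f_\varepsilon(x)=q(\varepsilon\cdot\sqrt x),\qquad\forall x\in\mathbb R^d_+ .$$

**Definition 1.** Let $\gamma>1$ and $X_\gamma=[1,\gamma^2]^d$. The matrix $A$ is *$\gamma$-stable*, with sign vector $\varepsilon$, if $f=f_\varepsilon$ on $X_\gamma$.

Any box $l_i\le|w_i|\le\gamma l_i$ with $l_i>0$ reduces to this one by rescaling the variables. The functions $f$ and $f_\varepsilon$ are positively homogeneous, and $\gamma\mathbf 1$ is interior to $X_\gamma$. Hence stability also gives $f=f_\varepsilon$ on a neighborhood of $\mathbf 1$.

### 2.2 Characterizations of stability

**Proposition 2.** *For $\gamma>1$, the following statements are equivalent.*

1. *The matrix $A$ is $\gamma$-stable.*
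2. *For all large enough $M$, the conditional infimum of $q(w)+M\sum_iw_i^4$ with respect to $s$ is convex on $X_\gamma$.*
3. *There is a differentiable $g:\mathbb R^d\to\mathbb R$ such that $\inf[q+g\circ s\mid s]$ is convex on $X_\gamma$.*

**Proof.** We have $\inf[q+g\circ s\mid s]=f+g$. Item 1 implies Item 2 because the Hessian of $f_\varepsilon$ is bounded on $X_\gamma$. Item 2 clearly implies Item 3.

Assume Item 3. Let $x$ be interior to $X_\gamma$ and let $\varepsilon$ be optimal at $x$. The differentiable function $f_\varepsilon+g$ majorizes $f+g$ and agrees with it at $x$. So the convex function $(f+g)|_{X_\gamma}$ has a unique subgradient at $x$, hence is differentiable there [20, Theorem 25.1]. Therefore
$$\varphi(a)=f(s(a))-\sum_iA_{ii}a_i^2=\min_\varepsilon\varphi_\varepsilon(a),\qquad\text{where }\ \varphi_\varepsilon(a)=\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_ja_ia_j,$$
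is differentiable on $]1,\gamma[^d$.

In each variable separately, $\varphi$ is piecewise affine and differentiable, hence affine. Thus $\varphi$ is a polynomial on $]1,\gamma[^d$. The product of polynomials $\prod_\varepsilon(\varphi-\varphi_\varepsilon)$ vanishes on this open set, so one factor is zero. Item 1 follows by continuity. ∎

The *ratio* of a finite family of positive numbers is its maximum divided by its minimum. We say that a symmetric matrix $J$ with zero diagonal satisfies the *$\gamma$-cut condition* if
$$\sum_{i\in S,\ j\notin S}J_{ij}a_ib_j\ge0 \tag{2}$$
for every $S\subset I$ and all positive families $(a_i)_{i\in S}$ and $(b_j)_{j\notin S}$, each of ratio at most $\gamma$.

**Proposition 3.** *The matrix $A$ is $\gamma$-stable with sign vector $\varepsilon$ if and only if the matrix*
$$J_{ij}=-\varepsilon_i\varepsilon_jA_{ij}\quad(i\ne j),\qquad J_{ii}=0 \tag{3}$$
*satisfies the $\gamma$-cut condition. Moreover, if $J$ satisfies the $\kappa\gamma$-cut condition and $a\in[1,\kappa]^d$, then $J^a=(J_{ij}a_ia_j)_{i,j}$ satisfies the $\gamma$-cut condition.*

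**Proof.** For $a\in[1,\gamma]^d$, reversing the signs on $S$ adds $4\sum_{i\in S,j\notin S}J_{ij}a_ia_j$ to $q(\varepsilon\cdot a)$. The two families in (2) can be rescaled separately to take values in $[1,\gamma]$, which gives the first claim. The second holds because ratios are submultiplicative. ∎

### 2.3 Examples

Each matrix $J$ below satisfies the $\gamma$-cut condition. Thus $A=-J$ is $\gamma$-stable with sign vector $\mathbf 1$.

**A cycle.** Set
$$J_{12}=J_{d-1,d}=\gamma,\qquad J_{i,i+1}=\gamma^2\quad(2\le i\le d-2),\qquad J_{1d}=-1, \tag{4}$$
with all other entries above the diagonal equal to zero. By symmetry, it suffices to check (2) when $1\in S$ and $d\notin S$. Then some $i\in S$ has $i+1\notin S$, and $a_1b_d\le J_{i,i+1}a_ib_{i+1}$, which gives (2). The cycle has exactly one negative entry, so $A=-J$ violates (1), however large $\gamma$ is.

**An expander.** For every large enough $d$, there is a $16$-regular multigraph on $I$ whose random walk matrix $P$ has norm at most $1/2$ on $\mathbf 1^\perp$. This follows from Friedman's theorem [10], as $2\sqrt{15}<8$. Set
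$$t=\lceil\log_2(4\sqrt\gamma)\rceil,\qquad J_{ij}=(P^t)_{ij}-\frac1{4\gamma d}\quad(i\ne j). \tag{5}$$
To check (2), we may assume that $|S|\le d/2$ and that $a,b$ take values in $[1,\gamma]$. We extend both by zero. Since $\|a\|_2^2\le\gamma\|a\|_1$, $|S|\le\|a\|_1$ and $\|b\|_1\le\gamma d$, we get
$$a'P^tb\ \ge\ a'P^t(\mathbf 1-1_S)\ \ge\ \Big(1-\frac{|S|}d\Big)\|a\|_1-2^{-t}\|a\|_2\sqrt{|S|}\ \ge\ \frac{\|a\|_1}4\ \ge\ \frac{\|a\|_1\|b\|_1}{4\gamma d}.$$
This is (2).

**A Hadamard matrix.** Let $d=2m$ and let $G$ be a Hadamard matrix of order $m$. Split $I$ into two halves, and take $G+\gamma m^{-1/2}\mathbf 1\mathbf 1'$ as the block of $J$ between them. Inside each half, take off-diagonal entries so large that (2) holds for every cut that splits a half. The remaining cut satisfies (2) because
$$|a'Gb|\le\sqrt m\,\|a\|_2\|b\|_2\le\gamma m^{-1/2}\|a\|_1\|b\|_1,\qquad\forall a,b\in[1,\gamma]^m .$$
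When $\gamma=o(\sqrt d)$, the positive and negative parts of this block both have total mass $(\frac12+o(1))m^2$. Multiplying the negative entries by a suitable factor $1+o(1)$ therefore destroys the optimality of $\mathbf 1$. So the Bilu–Linial factor of these matrices tends to $1$.

## 3 Applications of the cut condition to squared distances and to metrics

We show that, for $\gamma$ large enough, the cut condition makes $J$ nonnegative against squared distances on the line (§3.1) and against all semimetrics (§3.2).

### 3.1 Squared distances on the line

For $u\in\mathbb R^d$, we set $\mathcal L_J(u)=\sum_{i<j}J_{ij}(u_i-u_j)^2$.

**Proposition 4.** *If $J$ satisfies the $(1+4\sqrt{d-2})$-cut condition, then $\mathcal L_J(u)\ge0$ for all $u\in\mathbb R^d$.*

**Proof.** Set $n=d-1$ and $\beta=4\sqrt{n-1}$. By continuity and relabeling, we may assume that $z_m=u_{m+1}-u_m>0$ for $m=1,\dots,n$. For $1\le r\le t\le n$, define
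$$L_{rt}=\sum_{i\le r,\ j>t}J_{ij},\qquad Z_{rt}=\sum_{m=r}^tz_m^2 .$$
Expanding $u_j-u_i=\sum_{i\le m<j}z_m$ gives
$$\mathcal L_J(u)=\sum_mz_m^2L_{mm}+2\sum_{r<t}z_rz_tL_{rt}. \tag{6}$$

• First, we bound the negative terms. Apply (2) with $S=\{1,\dots,m\}$. Take $a_i$ equal to $1$ or to $1+\beta1_{\{i\le r\}}$, and $b_j$ equal to $1$ or to $1+\beta1_{\{j>t\}}$. We obtain $L_{mm}\ge0$ and, for $r<t$,
$$L_{rt}^-\le\frac{L_{rr}}\beta,\qquad L_{rt}^-\le\frac{L_{tt}}\beta,\qquad L_{rt}^-\le\frac{L_{mm}}{\beta^2}+\frac{L_{rm}^++L_{mt}^+}\beta\quad(r<m<t).$$
This is one bound for each $m\in\{r,\dots,t\}$. We average these bounds with weights $z_m^2/Z_{rt}$, multiply by $2z_rz_t$, and sum over $r<t$. Using $Z_{rt}\ge\max\{Z_{rm},Z_{mt}\}$, we get
$$2\sum_{r<t}z_rz_tL_{rt}^-\le\sum_m\Big(\frac{2(U_m+V_m)}\beta+\frac{2W_m}{\beta^2}\Big)z_m^2L_{mm}+2\sum_{r<t}\frac{U_r+V_t}\beta z_rz_tL_{rt}^+, \tag{7}$$
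where
$$U_m=\sum_{r<m}\frac{z_rz_m}{Z_{rm}},\qquad V_m=\sum_{t>m}\frac{z_mz_t}{Z_{mt}},\qquad W_m=\sum_{r<m<t}\frac{z_rz_t}{Z_{rt}}.$$

• Second, we bound these sums. We have
$$\sum_{t>m}\frac{z_t^2}{Z_{mt}^2}\le\sum_{t>m}\Big(\frac1{Z_{m,t-1}}-\frac1{Z_{mt}}\Big)\le\frac1{z_m^2}.$$
The Cauchy–Schwarz inequality then gives $V_m\le\sqrt{n-m}$. Symmetrically, $U_m\le\sqrt{m-1}$.

For $W_m$, we use Hilbert's inequality [11, Theorem 316]:
$$\int_0^\infty\!\!\int_0^\infty\frac{\phi(\xi)\psi(\zeta)}{\xi+\zeta}\,d\xi\,d\zeta\le\pi\|\phi\|_2\|\psi\|_2 .$$
Let $\phi=1/z_r$ on $]Z_{r+1,m},Z_{rm}]$ for $r<m$. Let $\psi=1/z_t$ on $]Z_{m,t-1}-z_m^2,\,Z_{mt}-z_m^2]$ for $t>m$. Both functions are zero elsewhere, so $\|\phi\|_2^2=m-1$ and $\|\psi\|_2^2=n-m$. On the rectangle indexed by $(r,t)$ we have $\xi+\zeta\le Z_{rt}$, so this rectangle contributes at least $z_rz_t/Z_{rt}$. Hence
$$W_m\le\pi\sqrt{(m-1)(n-m)}\le\pi(n-1)/2 .$$

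• Third, we insert these bounds in (7). The coefficient of $z_m^2L_{mm}$ is at most $\sqrt2/2+\pi/16<1$, and $(U_r+V_t)/\beta\le\sqrt2/4<1$. So the positive terms of (6) dominate the negative ones. ∎

### 3.2 Metrics

We set
$$T=\tfrac1{12}\log\log d,\qquad p=e^{-T},\qquad H=\frac{\log d}T=\frac{12\log d}{\log\log d},$$
so that
$$H\ge12,\qquad p\log d\le H,\qquad p^{-6}=\sqrt{\log d}\le H. \tag{8}$$

Let $\rho$ be a metric on $I$, with closed balls $B(i,t)$. For $k\in\mathbb Z$, we define the local growth rates
$$\Delta_k(i)=\log\frac{|B(i,2^k)|}{|B(i,2^{k-3})|},\qquad\Delta'_k(i)=\log\frac{|B(i,2^{k+1})|}{|B(i,2^{k-4})|}.$$
They lie in $[0,\log d]$. By telescoping,
$$\sum_k\Delta_k(i)=3\log d,\qquad\sum_k\Delta'_k(i)=5\log d. \tag{9}$$

We rely on the following known result.

**Proposition 5** (Mendel and Naor [18, Lemma 3.1]). *For each $k\in\mathbb Z$, there is a random partition $\mathcal P_k$ of $I$ into classes of diameter at most $2^k$ such that the class $S_k(i)$ of any point $i$ satisfies*
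$$\Pr\big[B(i,t)\subset S_k(i)\big]\ge\exp\big(-16\,t\,2^{-k}\Delta_k(i)\big),\qquad\forall t\in\,]0,2^{k-3}]. \tag{10}$$

Summing (10) over the scales costs a factor $\log d$. We save a factor $\log\log d$ by giving more weight to a point when it lies deep inside its class.

**Proposition 6.** *For each $k\in\mathbb Z$, one can equip $\mathcal P_k$ with random cores $S^\circ\subset S$, for $S\in\mathcal P_k$, and random weights $a_k:I\to\mathbb R_+$, with different scales independent, so that the following holds.*

1. *We have $a_k(i)\in[p^2,p^{-1}]$ if $i\in S_k(i)^\circ$, and $a_k(i)=0$ otherwise. Moreover, $\mathbb E[a_k(i)]=1$.*
2. *The numbers $Q_k(i,j)=\mathbb E\big[a_k(i)1_{\{j\notin S_k(i)^\circ\}}\big]\in[0,1]$ satisfy $Q_k(i,i)=0$ and*
$$\sum_{k\in\mathbb Z}2^k\,|Q_k(i,j)-Q_k(i,j')|\le700\,H\rho(j,j'),\qquad\forall i,j,j'\in I. \tag{11}$$

**Proof.** We construct the cores and weights in two steps, and prove (11) in three more.

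• First, we choose a local radius
$$r_k(i)=\min_{i'\in I}\Big\{\rho(i,i')+\frac{2^{k-4}}{1+\Delta_k(i')/T}\Big\}.$$
The function $r_k$ is $1$-Lipschitz. A minimizer $i'$ lies within distance $2^{k-4}$ of $i$, so $\Delta_k(i')\le\Delta_k'(i)$. Hence
$$\frac{2^{k-4}}{1+\Delta'_k(i)/T}\le r_k(i)\le\frac{2^{k-4}}{1+\Delta_k(i)/T}. \tag{12}$$
For $S\in\mathcal P_k$, define the depth $\delta_S(j)=\min\{1,\rho(j,I\setminus S)/r_k(j)\}$, with $\rho(j,\emptyset)=+\infty$. It vanishes outside $S$. Both $r_k\delta_S$ and $r_k$ are $1$-Lipschitz, and $0\le\delta_S\le1$. It follows that
$$|\delta_S(j)-\delta_S(j')|\le\frac{2\rho(j,j')}{r_k(j)},\qquad\forall j,j'\in I. \tag{13}$$

• Second, let $\theta_k$ be uniform on $]0,1/2[$, all the $\theta_k$ and $\mathcal P_k$ being independent. Set $S^\circ=\{j\mid\delta_S(j)>\theta_k\}$. We call $i$ *deep* at scale $k$ if $\delta_{S_k(i)}(i)=1$. This event depends only on $\mathcal P_k$, and it has probability at least $p$ by (10) and (12).

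Let $\nu_k(i)$ equal $1$ if $i$ is deep, $p^2$ if $i\in S_k(i)^\circ$ is not deep, and $0$ otherwise. Set $a_k(i)=\nu_k(i)/\mathbb E[\nu_k(i)]$. Since $p\le\mathbb E[\nu_k(i)]\le1$, Item 1 holds, and so $Q_k(i,i)=0$. In addition, $a_k(i)\le p$ whenever $i$ is not deep.

• Third, fix $i,j,j'$ with $\tau=\rho(j,j')>0$. The scales with $2^k\le32\tau$ contribute at most $64\tau$ to (11). From now on we assume $2^k>32\tau$.

Let $\mathcal E_k$ be the event that $S_k(i)^\circ$ contains exactly one of $j$ and $j'$. By (13),
$$\Pr[\mathcal E_k\mid\mathcal P_k]\le\min\{1,4\tau/r_k(j)\}. \tag{14}$$
Furthermore,
$$|Q_k(i,j)-Q_k(i,j')|\le p\Pr[\mathcal E_k]+\mathbb E\big[a_k(i)1_{\{i\text{ deep}\}}1_{\mathcal E_k}\big]. \tag{15}$$

• Fourth, we treat the first term of (15). Let $t=r_k(j)+2\tau$, so that $t\le2^{k-3}$. Suppose that $B(j,t)\subset S_k(j)$. Since $r_k(j')\le r_k(j)+\tau$, the points $j$ and $j'$ are then both deep and lie in the same class, so $\mathcal E_k$ does not occur. By (10) and (14),
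$$\Pr[\mathcal E_k]\le\min\Big\{1,\frac{4\tau}{r_k(j)}\Big\}\,16\,\big(r_k(j)+2\tau\big)\,2^{-k}\Delta_k(j)\le96\,\tau\,2^{-k}\Delta_k(j).$$
By (8) and (9), these terms contribute at most $288\,p\,\tau\log d\le288H\tau$ to (11).

• Fifth, we treat the second term of (15). The variable $a_k(i)1_{\{i\text{ deep}\}}$ depends only on $\mathcal P_k$ and has mean at most $1$. By (14) and (12), the term is therefore at most
$$64\,\tau\,2^{-k}\big(1+\Delta'_k(j)/T\big).$$

It is nonzero for few scales. Indeed, set $\sigma=\rho(i,j)+\tau$, and suppose that $i$ is deep and that $\mathcal E_k$ occurs. One of $j,j'$ lies in $S_k(i)$, so $\sigma\le2^k+2\tau\le2^{k+1}$. The other has depth less than $1/2$ in $S_k(i)$ and is within distance $\sigma$ of $i$, so $r_k(i)\le4\sigma$ by (13). With (12), we get
$$\sigma/2\le2^k\le64(1+H)\sigma .$$
This leaves at most $8+\log_2(1+H)\le H$ values of $k$. By (9), they contribute at most $64\tau(H+5H)=384H\tau$ to (11).

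The three contributions add up to at most $(64+672H)\tau\le700H\tau$. ∎

**Proposition 7.** *If $J$ satisfies the $(1+6300H)$-cut condition, then $\langle J,\rho\rangle\ge0$ for every semimetric $\rho$ on $I$.*

**Proof.** By continuity, we may assume that $\rho$ is a metric. We use the objects of Proposition 6. The plan is to decompose a kernel $K$ over the scales. Bringing the pieces into the form (2) creates an error $\eta E$ that does not depend on $K$, so we can subtract it in advance.

• First, define
$$E(i,j)=\sum_{k\in\mathbb Z}2^k\Big(1-\big(1-Q_k(i,j)\big)\big(1-Q_{k+1}(i,j)\big)\Big).$$
The series converges by (11) with $j'=i$. We have $E\ge0$ and $E(i,i)=0$, and $E(i,\cdot)$ is $1050H$-Lipschitz by (11). Set $\eta=1/(2100H)$ and
$$K(i,j)=\tfrac12\rho(i,j)-\eta E(j,i),$$
where the arguments of $E$ are transposed. Then $K\ge0$, $K(j,j)=0$, and $K(\cdot,j)$ is $1$-Lipschitz. As $J$ is symmetric,
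$$\langle J,K+\eta E\rangle=\tfrac12\langle J,\rho\rangle. \tag{16}$$

• Second, for $S\in\mathcal P_k$, set $F_k(S,j)=\big(\min_{i\in S}K(i,j)-2^k\big)^+$. This vanishes for $j\in S$. Since $S$ has diameter at most $2^k$,
$$\big(K(i,j)-2^{k+1}\big)^+\le F_k(S,j)\le\big(K(i,j)-2^k\big)^+,\qquad\forall i\in S. \tag{17}$$
Let $S\in\mathcal P_k$ and $R\in\mathcal P_{k+1}$ be such that $D=S^\circ\cap R^\circ$ is nonempty. Applying (17) at a point of $D$, at both scales, gives
$$0\le F_k(S,j)-F_{k+1}(R,j)\le3\cdot2^k,\qquad\forall j\in I.$$
This difference is zero for $j\in D$.

We apply (2) to the cut $D$, with the families
$$\big(a_k(i)a_{k+1}(i)\big)_{i\in D}\qquad\text{and}\qquad\big(F_k(S,j)-F_{k+1}(R,j)+\eta2^k\big)_{j\notin D}.$$
Their ratios are at most $p^{-6}\le H$ and $1+3/\eta=1+6300H$, respectively. Each $i$ with $a_k(i)a_{k+1}(i)\ne0$ belongs to exactly one such set $D$. Summing over the pairs $(S,R)$ therefore gives
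$$\sum_{i,j}J_{ij}\,a_k(i)a_{k+1}(i)\Big[F_k(S_k(i),j)-F_{k+1}(S_{k+1}(i),j)+\eta2^k\big(1-1_{\{j\in S_k(i)^\circ\}}1_{\{j\in S_{k+1}(i)^\circ\}}\big)\Big]\ge0 .$$

• Third, set $\bar F_k(i,j)=\mathbb E[a_k(i)F_k(S_k(i),j)]$ and take expectations. The two scales are independent and the weights have mean $1$. Hence, with entrywise operations,
$$\Big\langle J,\ \bar F_k-\bar F_{k+1}+\eta2^k\big(1-(1-Q_k)(1-Q_{k+1})\big)\Big\rangle\ge0 .$$
By (17), $\bar F_k\to K$ as $k\to-\infty$, and $\bar F_k=0$ for large $k$. Summing over $k\in\mathbb Z$ gives $\langle J,K+\eta E\rangle\ge0$. We conclude with (16). ∎

By Farkas' lemma, Proposition 7 says that every semimetric on $I$ is exactly a nonnegative combination of the kernels $a_ia_j|1_S(i)-1_S(j)|$, with $S\subset I$ and $a\in\{1,\,1+6300H\}^d$.

## 4 Detecting hidden convexity on a box

We give the threshold for convexity of the conditional infimum in §4.1, and the threshold for recovering the signs by linear programming in §4.2.

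### 4.1 Convexity of the conditional infimum

The Fenchel biconjugate $f^{\star\star}$ is the closed convex envelope of $f$. It is the objective of the lower bound convex program proposed in [5, Sect. 5]. To compare it with $f$, we use $\mathcal L_J\ge0$ as an optimality certificate, as is classical for Max Cut [8].

**Theorem 8.** *Let $d\ge3$.*

1. *Let $\kappa\ge1$. If $A$ is $\kappa(1+4\sqrt{d-2})$-stable, then $f=f^{\star\star}$ on $[1,\kappa^2]^d$. In particular, $f$ is convex on this box.*
2. *If $1<\gamma<1+\sqrt{d-2}$, there is a $\gamma$-stable matrix $A$ such that $f^{\star\star}(\mathbf 1)<f(\mathbf 1)$ and $f$ is convex on no box $[1,\kappa^2]^d$ with $\kappa>1$.*

**Proof.** Let $J$ be as in (3) and let $a$ be a positive vector. Any $w\in\mathbb R^d$ can be written $w=\varepsilon\cdot a\cdot u$. Expanding the squares gives
$$q(w)=y's(w)+\mathcal L_{J^a}(u),\qquad\text{where }\ y_i=A_{ii}-\sum_{j}J_{ij}\frac{a_j}{a_i}. \tag{18}$$

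• For Item 1, let $x\in[1,\kappa^2]^d$ and $a=\sqrt x$. By Propositions 3 and 4, $\mathcal L_{J^a}\ge0$. So (18) shows that the linear function with coefficients $y$ minorizes $f$. Taking $u=\mathbf 1$ gives $y'x=f_\varepsilon(x)=f(x)$. Hence $f^{\star\star}(x)=f(x)$.

• For Item 2, take the cycle (4) and $A=-J$. Choose $v$ with $v_{i+1}-v_i=1/J_{i,i+1}$. Then
$$\mathcal L_J(v)=\Sigma-\Sigma^2,\qquad\text{where }\ \Sigma=\frac2\gamma+\frac{d-3}{\gamma^2}.$$
The assumption $(\gamma-1)^2<d-2$ means that $\Sigma>1$, so $\mathcal L_J(v)<0$.

By stability and (18) with $a=\mathbf 1$, we have $f(x)=y'x+\mathcal L_J(\sqrt x-\mathbf 1)$ near $\mathbf 1$. Thus $x\mapsto y'x$ is the tangent of $f$ at $\mathbf 1$, and $f$ lies strictly below it at $s(\mathbf 1+\lambda v)$ for small $\lambda\ne0$. So $f$ is convex on no neighborhood of $\mathbf 1$. By homogeneity, the same holds at $\kappa\mathbf 1$, which is interior to $[1,\kappa^2]^d$.

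Finally, $f^{\star\star}$ is finite on $\mathbb R^d_+$, because $f(x)\ge\lambda_{\min}(A)\mathbf 1'x$. It therefore has a subgradient at $\mathbf 1$. If we had $f^{\star\star}(\mathbf 1)=f(\mathbf 1)$, this subgradient would define an affine minorant of $f$ that is exact at $\mathbf 1$. That minorant would be the tangent, a contradiction. ∎

### 4.2 Recovery of the signs by linear programming

Let $\mathcal M$ be the metric polytope (see [2]), written in correlation variables. It consists of the symmetric matrices $Y$ with unit diagonal such that
$$1+\sigma_1\sigma_2Y_{ij}+\sigma_2\sigma_3Y_{jk}+\sigma_1\sigma_3Y_{ik}\ge0,\qquad\forall i,j,k\in I,\ \forall\sigma\in\{-1,1\}^3 .$$
It contains every matrix $\varepsilon\varepsilon'$. Hence the *triangle linear program*, which has $O(d^3)$ constraints, provides a lower bound
$$\ell(A)=\min_{Y\in\mathcal M}\langle A,Y\rangle\le f(\mathbf 1). \tag{19}$$

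**Theorem 9.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all large enough $d$.*

1. *Suppose that $A$ is $\gamma$-stable with sign vector $\varepsilon$, and that $\gamma\ge c_2\log d/\log\log d$. Then $\ell(A)=f(\mathbf 1)$, and every optimal solution $Y$ of (19) satisfies $Y_{ij}=\varepsilon_i\varepsilon_j$ whenever $A_{ij}\ne0$.*
2. *If $1<\gamma\le c_1\log d/\log\log d$, there is a $\gamma$-stable matrix $A$ with $\ell(A)<f(\mathbf 1)$.*

**Proof.** We change variables by $Y_{ij}=\varepsilon_i\varepsilon_j(1-\rho_{ij})$. Then $Y\in\mathcal M$ if and only if $\rho$ is a semimetric with $\rho_{ij}+\rho_{jk}+\rho_{ik}\le4$ for all $i,j,k$. For a stable matrix, with $J$ as in (3), we have
$$\langle A,Y\rangle=f(\mathbf 1)+\langle J,\rho\rangle. \tag{20}$$

• For Item 1, choose $c_2$ so that $\gamma\ge2(1+6300H)$. Let $Y\in\mathcal M$. By Propositions 3 and 7,
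$$\Phi(a)=\sum_{i,j}J_{ij}\rho_{ij}a_ia_j\ge0,\qquad\forall a\in[1,2]^d .$$
Taking $a=\mathbf 1$ and using (19) and (20), we get $\ell(A)=f(\mathbf 1)$.

If $Y$ is optimal, then $\langle J,\rho\rangle=0$, so $\Phi$ attains its minimum at the interior point $\frac32\mathbf 1$. Its Hessian $2(J_{ij}\rho_{ij})_{i,j}$ is then positive semidefinite with zero diagonal, hence zero. Thus $\rho_{ij}=0$ whenever $A_{ij}\ne0$.

• For Item 2, take the expander (5) and $A=-J$. Let $\rho$ be the graph distance. A walk of length $t$ moves a distance at most $t$, so $\langle P^t,\rho\rangle\le td$. A ball of radius $r$ has at most $2\cdot16^r$ points, so at least $d^2/2$ ordered pairs are at distance greater than $\log_{16}(d/4)$. Therefore
$$\langle J,\rho\rangle\le d\Big(t-\frac{\log_{16}(d/4)}{8\gamma}\Big).$$
In the stated range of $\gamma$ we have $t=O(\log\log d)$, so the right-hand side is negative when $c_1$ is small enough. We rescale $\rho$ so that it is bounded by $1$, and conclude with (20). ∎

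On a box of this size, hidden convexity can therefore always be made explicit.

**Corollary 10.** *Let $d$ be large enough and $\gamma\ge c_2\log d/\log\log d$. Let $h=q+g\circ s$ with $g$ differentiable, and suppose that $\inf[h\mid s]$ is convex on $X_\gamma$. Let $Y$ solve (19). Then the equations $\varepsilon_i\varepsilon_j=Y_{ij}$, for $A_{ij}\ne0$, have a solution $\varepsilon\in\{-1,1\}^d$. For any such solution and any convex set $C\subset X_\gamma$,*
$$\inf_{s(w)\in C}h(w)=\inf_{x\in C}\Big(\sum_{i,j}A_{ij}\varepsilon_i\varepsilon_j\sqrt{x_ix_j}+g(x)\Big).$$
*The problem on the right is convex. If $x^*$ solves it, then $\varepsilon\cdot\sqrt{x^*}$ solves the problem on the left.*

**Proof.** By Proposition 2, $A$ is $\gamma$-stable. By Theorem 9, its sign vector solves the equations. All solutions define the same function $f_\varepsilon$. Hence $\inf[h\mid s]=f_\varepsilon+g$ on $X_\gamma$, and this conditional infimum is attained at $\varepsilon\cdot\sqrt x$. ∎

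The positive results extend to linear terms, at the price of a larger box. The function $q(w)+v'w$ is the restriction to $w_0=1$ of the form $q(w)+w_0v'w$ in $d+1$ variables. If one sign vector is optimal for the former whenever $\gamma^{-1}\le|w_i|\le\gamma$, then the latter is $\gamma$-stable by homogeneity. We make no claim of optimality in that case.

## 5 Conclusion

On the whole orthant, the sign condition (1), convexity of the conditional infimum, and the existence of one optimal sign vector go together. On a box of ratio $\gamma$, they separate. For $d\ge3$, a constant optimal sign vector never forces (1). It forces convexity near the diagonal once $\gamma$ is of order $\sqrt d$, and exactness of the triangle linear program once $\gamma$ is of order $\log d/\log\log d$. Neither order can be lowered.

We leave two questions open. The first is the constant in Theorem 8, whose two bounds differ by a factor of at most $4$. We do not know whether the cycle (4) is extremal.

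The second is the threshold for stronger relaxations, since the lower bound in Theorem 9 concerns the program (19) only. The reduction of [17, §5] indicates a limit. If $J$ is a matrix of capacities minus a matrix of demands, then $\mathbf 1$ is not optimal when the sparsest cut has value less than $1$, whereas (2) holds when this value is at least $\gamma^2$. A polynomial-time lower bound on $f(\mathbf 1)$ that is exact on all $\gamma$-stable matrices would distinguish these two cases. For constant $\gamma$, this is hard under the Unique Games Conjecture [7, 12], and unconditional NP-hardness has been announced in [19].
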